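# Uncoupled cooperation risk: sharp bounds on the interaction order needed for Nash equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakamura, Contesini and Martinez proposed to recover the Nash equilibrium of the Public Goods game as a ground state, by adding a one-body risk operator for each player. We determine how far this method extends when the game with punishment is played on a weighted network of $N$ players. Each risk operator may contain arbitrary $d$-body terms in the $N$ strategies, but must be computed from its owner's payoff alone. One-body operators suffice on symmetric networks. On directed networks, the best worst-case guarantee for the largest individual regret in a ground state, in units of the maximal punishment, is $(1+o(1))(\ln N)^2/(8d^2)$ for $\ln N\ll d\ll N$. For $d\ll\ln N$ it tends to $1/2$, which is achieved by ignoring the other players. Exact equilibria require an order linear in $N$, even for games with a unique equilibrium.

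## I. INTRODUCTION

A Nash equilibrium (NE) solves one optimization problem for each player [1], whereas a ground state solves a single problem for the whole system. Potential games connect the two notions and make the Boltzmann distribution available to Game Theory [2–4]. Outside this class the choice of Hamiltonian is delicate, since the total payoff selects the social optimum rather than the NE. Several correspondences between games and spin models have been explored [5–8].

Nakamura, Contesini and Martinez [9] suggested a general remedy. Each player derives a *cooperation risk* from her own payoff, and the corresponding one-body operator is added to the Hamiltonian. They applied it to the well-mixed Public Goods game with punishment (PGP) and offered it as a basis for more complex games. Borrowing a term of Hart and Mas-Colell [10], we call such a construction *uncoupled*. Some restriction of this kind is essential, because any configuration that is already known is the ground state of a one-body Hamiltonian.

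Exact encodings of pure equilibria do exist. They use interactions that span a player's whole neighborhood [11, 12], or they pass to a different set of binary variables [13]. The question is what can be achieved between one-body and $N$-body interactions on the original strategies. We know of no earlier lower bound for it.

Here, we answer this question for the PGP on weighted directed networks, with the sharp leading constant for $\ln N\ll d\ll N$. The lower bound allows couplings of any size, between any players, with any dependence on the owner's payoff and label. Its main ingredient is a family of games that converts any successful choice of risk operators into a nonnegative polynomial of very fast growth. We then limit this growth by adapting a method of Sherstov [14]. The matching construction uses Chebyshev polynomials, as Klivans and Servedio did for intersections of halfspaces [15].

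We begin with the model and the constructions, and then prove the lower bound. Finally, we treat games with identical costs, with weak ties, and with equal shares.

## II. RISK OPERATORS

Players are labeled $k=0,\dots,N-1$, with $n_k=1$ for a cooperator and $n_k=0$ for a defector. All operators below are diagonal in the configurations $|n_0\cdots n_{N-1}\rangle$. We identify them with real multilinear polynomials, and the *order* of an operator is its degree.

Fix a benefit $b>0$ and a punishment $0<\gamma\le1$. A game consists of costs $c_k>0$ and weights $w_{k\ell}\ge0$ with $\sum_\ell w_{k\ell}\le1$. The payoffs are

$$\hat\varepsilon_k=-c_k\hat n_k+b\,(1-\gamma+\gamma\hat n_k)\sum_\ell w_{k\ell}\hat n_\ell. \tag{1}$$

The PGP of Ref. [9] is the case $c_k=c$, $w_{k\ell}=1/N$. The *neighbors* of $k$ are the players $\ell\ne k$ with $w_{k\ell}>0$. Put

$$\hat s_k=\sum_{\ell\ne k}w_{k\ell}\hat n_\ell,\qquad \mu_k=c_k-bw_{kk},\qquad \theta_k=\frac{\mu_k}{\gamma b}.$$

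Then $\hat\varepsilon_k=-\mu_k\hat n_k+(1-\gamma)b\,\hat s_k+\gamma b\,\hat n_k\hat s_k$, so cooperation earns $\gamma b(s_k-\theta_k)$ more than defection. We call $\theta_k$ the *threshold* of player $k$. In units of $\gamma b$, her *regret* is

$$r_k=\max\{0,\,(1-2n_k)(s_k-\theta_k)\}. \tag{2}$$

A pure NE is a configuration in which all regrets vanish. One exists for any real thresholds, by the usual monotone argument. Start from universal defection, and repeatedly convert a defector with $s_k>\theta_k$. No $s_k$ ever decreases, so the process ends with

$$s_k>\theta_k\ \text{ for all cooperators},\qquad s_k\le\theta_k\ \text{ for all defectors}. \tag{3}$$

A *risk rule of order* $d\ge1$ assigns an operator $\hat R_k$ of order at most $d$ to the data $(k,c_k,w_{k0},\dots,w_{k,N-1})$. The assignment is arbitrary and may depend on $N$, $b$ and $\gamma$. The operator may involve all $N$ strategies. The Hamiltonian is

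$$\hat H=\sum_k\hat h_k,\qquad \hat h_k=\hat R_k-\hat\varepsilon_k. \tag{4}$$

For $d\ge2$ we may equally well prescribe $\hat h_k$, of order at most $d$. A rule has *accuracy* $\delta$ if, in every game, every ground state satisfies $r_k\le\delta$ for all $k$. Let $\rho(N,d)$ be the infimum of the accuracies of rules of order $d$.

Consider first symmetric networks, $w_{k\ell}=w_{\ell k}$. The choice $\hat R_k=\mu_k\hat n_k$ of Ref. [9] needs a correction even in the well-mixed game without punishment. There it gives $\hat H=-(b-2c+b/N)\sum_k\hat n_k$. For $b/N<c<(b+b/N)/2$ the ground state is full cooperation, although defection is dominant. Take instead

$$\hat R_k=\mu_k\hat n_k+(1-\gamma)b\,\hat s_k. \tag{5}$$

Then $\hat H=\sum_k(2\mu_k-\gamma b\hat s_k)\hat n_k$. By symmetry, raising $n_k$ from $0$ to $1$ changes the energy by $-2\gamma b(s_k-\theta_k)$. Thus $-\hat H/2$ is the familiar exact potential [2, 3], and every ground state is a NE. One-body operators therefore suffice on symmetric networks.

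For general networks there are two elementary rules. The first is $\hat h_k=\hat r_k$, which has order at most $N$ and accuracy $0$. The second is $\hat R_k=(\pm2Nb-\mu_k)\hat n_k$, with the minus sign exactly when $\theta_k\le1/2$. Apart from the fields $\pm2Nb\,\hat n_k$, the energy then varies by at most $Nb$. Hence $k$ cooperates in the ground state exactly when $\theta_k\le1/2$, whatever the others do. This gives $\rho(N,d)\le1/2$.

To interpolate between them, let $d\ge2$ and $D=d-1$. Put $P(u)=1+T_D(2u-1)$, where $T_D$ is the Chebyshev polynomial. Then $0\le P\le2$ on $[0,1]$, $P$ increases on $[1,\infty)$, and

$$P(1+\sinh^2\alpha)=1+\cosh(2D\alpha)>\tfrac12e^{2D\alpha}. \tag{6}$$

Set $\eta=\sinh^2[\ln(4N)/(2D)]$, so that $P(1+\eta)>2N$. For $0\le\theta_k\le1$, define $t_k=(\theta_k+\eta/2)/(1+\eta)\in(0,1)$ and

$$\hat h_k=(1-\hat n_k)\,P\!\left(\frac{\hat s_k}{t_k}\right)+\hat n_k\,P\!\left(\frac{1-\hat s_k}{1-t_k}\right). \tag{7}$$

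The remaining players have a dominant strategy. For them put $t_k=\theta_k$ and

$$\hat h_k=3N(1-\hat n_k)\ \text{ if }\theta_k<0,\qquad \hat h_k=3N\hat n_k\ \text{ if }\theta_k>1. \tag{8}$$

All these terms are nonnegative and have order at most $d$. The configuration (3) for the thresholds $t_k$ has energy at most $2N$. So in a ground state every $h_k\le2N$, and the players in Eq. (8) have no regret. Any other defector has $s_k<(1+\eta)t_k=\theta_k+\eta/2$. Any other cooperator has $1-s_k<(1+\eta)(1-t_k)=1-\theta_k+\eta/2$. Therefore, *for all $N$ and all $d\ge2$,*

$$\rho(N,d)\le\frac12\min\left\{1,\ \sinh^2\frac{\ln(4N)}{2(d-1)}\right\}. \tag{9}$$

## III. RISK OPERATORS IN ASYMMETRIC GAMES

On directed networks, Eq. (9) is essentially optimal. We show that, *for every $d\ge1$ and $N>225d$,*

$$\rho(N,d)\ge\frac12\left(1-\frac{225d}{N}\right)\tanh^2\frac{\ln(N/24)}{2d}. \tag{10}$$

*The bound holds even if accuracy is required only for games with a unique NE.*

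Fix a rule of order $d$ and accuracy $\delta<1/2$. Call a game *rigid* if exactly one configuration $n^*$ has all regrets at most $\delta$. In a rigid game $n^*$ must be the only ground state:

$$H(n)>H(n^*)\quad\text{for all }n\ne n^*. \tag{11}$$

We first remove the dependence on labels. Write $h_k[\tau]$ for the term assigned to player $k$ with cost and weights $\tau$, and replace it by

$$\frac1{N!}\sum_\pi h_{\pi(k)}[\pi\tau](\pi n),$$

where $\pi$ runs over all relabelings of the players. A relabeled rigid game is rigid, so Eq. (11) survives the averaging. The averaged rule is invariant under relabeling.

We will use the symmetrization lemma of Minsky and Papert [16]. If a polynomial of degree at most $d$ is symmetric in some of its Boolean variables, then it is a polynomial of total degree at most $d$ in their sum and the other variables.

Let $N'=\lfloor N/2\rfloor$, and consider only configurations with exactly $N'$ cooperators. Take a player with fewer than $N'$ neighbors. Let $a$ be her strategy and $x$ the list of her neighbors' strategies. Her averaged term is symmetric in the remaining players, whose strategies sum to $N'-a-\sum_ix_i$. It is therefore a function $f(a,x)$, and this function is determined by her cost, her self-weight and her list of neighbor weights. For fixed $a$ it has degree at most $d$ in $x$. This includes $d=1$, because her payoff is linear once $a$ is fixed.

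We now build the hard games. Choose the following data:

- positive weights $v_1,\dots,v_m$ with sum $\sigma\le1$, and a threshold $0<\theta<\sigma$;
- integers $K,M\ge1$ with $2m+K+M=N'$, and a weight $\omega$ with $2\delta<K\omega\le1$;
- strings $x,x',y\in\{0,1\}^m$ with

$$v\cdot x<\theta-\delta,\qquad v\cdot y>\theta+\delta. \tag{12}$$

The players form $N'$ pairs, each with a *first member* and a *twin*. As in dual-rail logic, the two will play opposite strategies. There are four kinds of pairs.

1. **Anchors** ($m$ pairs). Both members have cost $\gamma b/2$ and no neighbors. The first has self-weight $1$, hence threshold at most $-1/2$. The twin has self-weight $0$, hence threshold $1/2$.
2. **Leaders** ($K$ pairs). The first member has threshold $\theta$. She puts weight $v_i$ on the member of anchor pair $i$ whose dominant strategy is $y_i$. The twin has threshold $\sigma-\theta$ and puts $v_i$ on the other member of that pair.
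3. **Followers** ($m$ pairs). Both members have threshold $K\omega/2$. The first puts weight $\omega$ on each first leader, and the twin puts $\omega$ on each twin leader.
4. **Observers** ($M$ pairs). The first member has threshold $\theta$. If $x_i=x_i'$, she puts $v_i$ on the member of anchor pair $i$ whose dominant strategy is $x_i$. Otherwise she puts it on follower pair $i$: on the first member if $x_i=1$, and on the twin if $x_i=0$. The twin observer has threshold $\sigma-\theta$ and puts each $v_i$ on the other member of the same pair.

Outside the anchors all self-weights vanish, so each cost is $\gamma b$ times the threshold. If $N$ is odd, the extra player is an unused copy of a twin anchor.

This game is rigid. Indeed, suppose all regrets are at most $\delta$. The anchors must play their dominant strategies, since $\delta<1/2$. By Eq. (12), first leaders cooperate and their twins defect. Followers copy the leaders, since $K\omega/2>\delta$. First observers then see $x$ and defect, while their twins cooperate. The resulting configuration $n^*$ is the unique NE.

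Define $n'$ by exchanging the strategies within every leader pair and every follower pair. Give the first observers an arbitrary common strategy $a'$, and give their twins $1-a'$. The first observers now see $x'$.

Both $n^*$ and $n'$ have $N'$ cooperators. Hence the terms of the anchors, and of the extra player, are the same in both. The two members of a follower pair have the same function $f$ and merely exchange its arguments, so their total is also unchanged. A leader pair or an observer pair contributes

$$\phi(a,\xi)=f_\theta(a,\xi)+f_{\sigma-\theta}(1-a,\mathbf 1-\xi)$$

when its first member plays $a$ and sees $\xi$. Here the subscripts indicate thresholds, and $\phi$ does not depend on the choice of $x,x',y$. Equation (11) becomes

$$K[\phi(0,y)-\phi(1,y)]+M[\phi(a',x')-\phi(0,x)]>0.$$

Choose $(a',x')$ to minimize $\phi$, and put $q=\phi(0,\cdot)-\min\phi$. The first bracket is at most $q(y)$, and the second equals $-q(x)$. Thus *there is a polynomial $q\ge0$ on $\{0,1\}^m$, of degree at most $d$, such that*

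$$M\,q(x)<K\,q(y)\quad\text{for all }x,y\text{ satisfying Eq. (12)}. \tag{13}$$

In words, the penalty on a few mistaken leaders must exceed the energy that their mistake can release from all the observers.

Next we choose weights for which $q$ behaves like a polynomial in the single variable $v\cdot x$. The plan is that of Sherstov [14, Secs. 3–5], who used random weights of exponential size. Small explicit weights suffice here, and they cover almost the whole range of $v\cdot x$ when $d\ll m$, as the sharp constant requires.

Assume $m>44d$. Let the first $20d$ entries of $z\in\mathbb Z^m$ list each of $1,\dots,d$ twenty times, and let the others equal $d$. For $\xi\in\{0,1\}^{20d}$ write $z\cdot\xi=\sum_{j\le20d}z_j\xi_j$, and let $\mathbb E$ be the uniform average over $\xi$. We claim that, *for each integer $u$, some probability distribution on $X_u=\{\xi:z\cdot\xi\equiv u \bmod d\}$ agrees with $\mathbb E$ on all polynomials of degree at most $d$.*

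To see this, put

$$\chi_S(\xi)=(-1)^{\sum_{j\in S}\xi_j},\qquad W(\xi)=\sum_{t=0}^{d-1}e^{2\pi\mathrm it(z\cdot\xi-u)/d}.$$

The function $W$ equals $d$ on the nonempty set $X_u$ and vanishes elsewhere. For $1\le t<d$ and $|S|\le2d$,

$$\left|\mathbb E\,\chi_Se^{2\pi\mathrm it\,z\cdot\xi/d}\right|^2=\prod_{j\in S}\sin^2\frac{\pi tz_j}{d}\prod_{j\notin S}\cos^2\frac{\pi tz_j}{d}\le\left(\frac35\right)^{20d}.$$

Indeed, the $20d$ squared cosines sum to $10d$. The displayed factors therefore sum to at most $12d$, and the arithmetic–geometric mean inequality applies. Consequently,

$$|\mathbb E\,W\chi_S-\mathbb E\,\chi_S|\le\lambda:=d\,(3/5)^{10d}\qquad(|S|\le2d). \tag{14}$$

If the claim fails, a separating hyperplane gives a nonzero $g=\sum_{1\le|S|\le d}g_S\chi_S$ that is nonnegative on $X_u$. Let $A=\sum_S|g_S|$, so that $0\le g\le A$ on $X_u$. Since $\mathbb Eg=0$, Eq. (14) gives

$$\mathbb Eg^2-\lambda A^2\le\mathbb E\,Wg^2\le A\,\mathbb E\,Wg\le\lambda A^2.$$

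There are at most $(20e)^d$ sets $S$, so $A^2\le(20e)^d\,\mathbb Eg^2$ by Cauchy–Schwarz. Hence $1\le2\lambda(20e)^d<2d\,3^{-d}<1$. This contradiction proves the claim.

Now take $v=\kappa z$, with $\kappa>0$ small enough that $\sigma\le1$. Average $q$ over permutations of its last $m-20d$ variables. The result is a polynomial $Q(\xi,j)$ of total degree at most $d$, where $j$ is the sum of those variables. Define

$$p(u)=\mathbb E\,Q\!\left(\xi,\frac{u-z\cdot\xi}{d}\right),$$

a polynomial of degree at most $d$ in $u$.

For an integer $u\in[20d^2,\,dm-20d^2]$, the claim lets us replace $\mathbb E$ by a distribution on $X_u$. On $X_u$ the second argument of $Q$ is an integer in $[0,m-20d]$, because $0\le z\cdot\xi\le20d^2$. So $p(u)$ is a convex combination of values $q(x)$ with $z\cdot x=u$.

Suppose that $M\ge15K$, and that integers $u_-<u_+\le dm-20d^2$ satisfy $\kappa u_-<\theta-\delta$ and $\kappa u_+>\theta+\delta$. We show that

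$$u_+-u_->(u_+-22d^2)\,\Gamma,\qquad \Gamma=\tanh^2\frac{\ln[M/(2K)]}{2d}. \tag{15}$$

This is immediate if $u_-\le22d^2$. Otherwise $0<\theta<\sigma$, so the games above are available, and $I=[20d^2,u_-]$ has length $|I|\ge2d^2$. By Eq. (13), $0\le p(u)<(K/M)\,p(u_+)$ at every integer of $I$.

Let $B=\max_I|p|$. Markov's inequality [17] gives $|p'|\le2d^2B/|I|\le B$ on $I$. Every point of $I$ is within $1/2$ of an integer of $I$. As in Ref. [18], it follows that $B<(K/M)\,p(u_+)+B/2$, that is, $B<(2K/M)\,p(u_+)$.

Write $(u_+-u_-)/|I|=\sinh^2\alpha$ with $\alpha>0$. The extremal growth of Chebyshev polynomials outside an interval [17] gives

$$p(u_+)\le B\,T_d(1+2\sinh^2\alpha)\le Be^{2d\alpha}.$$

Hence $e^{2d\alpha}>M/(2K)$, and so $(u_+-u_-)/(u_+-20d^2)=\tanh^2\alpha>\Gamma$. This proves Eq. (15).

Apply it with

$$u_+=dm-20d^2,\qquad u_-=u_+-\lfloor2\delta/\kappa\rfloor-1,\qquad \theta=\kappa\,\frac{u_++u_-}{2}.$$

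We obtain $2\delta/\kappa+1>d(m-42d)\Gamma$. Since $M\ge15K$, we also have $\Gamma\ge\tanh^2(1/d)>1/(2d^2)$. Therefore

$$2\delta>\kappa d\,(m-44d)\,\Gamma. \tag{16}$$

Finally, set $m=\lfloor N/5\rfloor$, $\kappa=1/(dm)$ and $K=\omega=1$. For $N>225d$ we have $M\ge N/10-3/2\ge N/12>15$ and $44d/m\le225d/N<1$. Equation (16) then yields Eq. (10).

Together, Eqs. (9) and (10) show that, *as $N\to\infty$,*

$$\rho(N,d)=(1+o(1))\times\begin{cases}\dfrac12,& d=o(\ln N),\\[2mm] \dfrac{(\ln N)^2}{8d^2},& \ln N=o(d)\ \text{ and }\ d=o(N).\end{cases} \tag{17}$$

*Moreover, a rule whose ground states are always exact equilibria has order at least $N/225$.*

Reference [9] also lets the risk depend on the global density $\langle n\rangle$. This does not evade the lower bound. Suppose the rule receives a parameter $\nu$ that must equal the mean density of the resulting ground states. Suppose also that each game admits such a $\nu$ for which all ground states have regrets at most $\delta$. In all our hard games and their relabelings, this forces $\nu=N'/N$. The rule frozen at that value satisfies Eq. (11) on these games, and the proof uses nothing else.

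## IV. RISK OPERATORS IN RESTRICTED GAMES

The games above have unequal costs, some strong ties, and unequal weights within a row. We now remove each feature in turn, and require accuracy only within the restricted class. Each class is closed under relabeling, so the averaging argument still applies. We keep $m=\lfloor N/5\rfloor$.

First, let all players have the same cost $\gamma b/2$. *For $N\ge500d$, every rule of order $d$ with accuracy $\delta$ on these games satisfies*

$$\delta\ge\frac14\left(1-\frac{330d}{N}\right)\tanh^2\frac{\ln(N/24)}{2d}. \tag{18}$$

We may assume $\delta\le1/4$. Let $V=\sum_iz_i$, so that $0.158\,dN\le d(m-20d)\le V\le dm$. Take $\kappa=1/V$, $\theta=1/2$ and $K=\omega=1$. Every cost in the hard games is then $\gamma b/2$.

Let $u_+$ be the least integer strictly above $(1/2+\delta)V$, and $u_-$ the greatest integer strictly below $(1/2-\delta)V$. Since $m\ge100d$, we have $u_+\le dm-20d^2$. Equation (15) gives $2\delta V+2>(V/2-22d^2)\Gamma$. Using $\Gamma>1/(2d^2)$, we get $4\delta>(1-52d^2/V)\Gamma$, which implies Eq. (18).

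Second, suppose that all ties are *weak*: $w_{k\ell}\le1/N$ for $\ell\ne k$, with no further restriction on self-weights. No player then affects another more than in the well-mixed game. *For $2\le d\le N/500$, the optimal accuracy $\rho_{\rm w}$ on this class satisfies*

$$\min\left\{\frac1{1000d},\ \frac1{20}\tanh^2\frac{\ln(10d)}{2d}\right\}\le\rho_{\rm w}(N,d)\le\sinh^2\frac{\ln[28(d-1)^2]}{2(d-1)}. \tag{19}$$

*Thus $\rho_{\rm w}=\Theta((\ln d/d)^2)$ in this range, uniformly in $N$.*

For the lower bound, assume $\delta<1/(1000d)$. Take $\kappa=1/(dN)$, $\omega=1/N$ and $K=\lceil N/(500d)\rceil$. All ties in the hard games are weak, and $2\delta<K\omega\le1/(250d)$. Also $M\ge N/12\ge20dK$ and $m-44d\ge N/10$. Equation (16) gives the bound.

For the upper bound, keep Eq. (8) and replace Eq. (7) by

$$\hat h_k=(1-\hat n_k)\,P(1+\hat s_k-\theta_k)+\hat n_k\,P(1+\theta_k-\hat s_k).$$

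As before, all terms are nonnegative, a ground state has $H\le2N$, and the players in Eq. (8) have no regret. We have $|T_D'|\le D^2$ on $[-1,1]$ and $0\le T_D'\le D^2T_D$ on $[1,\infty)$. Hence $\ln(1+P)$ has Lipschitz constant at most $2D^2$ on $[0,\infty)$.

Suppose $r_k>0$ in a ground state, and flip $n_k$. The term $h_k=P(1+r_k)$ falls to at most $2$. Each other $1+h_j$ grows by a factor of at most $e^{2D^2/N}$, and these quantities sum to at most $3N$. The energy cannot decrease, so for $2D^2\le N$,

$$P(1+r_k)\le2+3N\big(e^{2D^2/N}-1\big)\le14D^2.$$

For $2D^2>N$, the bound $14D^2$ follows from $h_k\le2N$. Equation (6) now gives the upper bound in Eq. (19).

Third, suppose that each player gives equal weights to all her neighbors, as on an unweighted directed graph. *The least order of a rule with accuracy $0$ on these games is*

$$d=\Theta\big(\sqrt{N\ln N}\big). \tag{20}$$

We use a theorem of Buhrman, Cleve, de Wolf and Zalka [19, 20]. For $3\le L\le2^m$, the least degree of a real polynomial that is within $1/L$ of $x_1\cdots x_m$ everywhere on $\{0,1\}^m$ is $\Theta(\sqrt{m\ln L})$.

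For the lower bound, take $v_i=1/m$, $\theta=1-1/(2m)$, $\delta=0$ and $K=\omega=1$. By Eq. (13), $q/q(\mathbf 1)$ is within $1/M$ of $x_1\cdots x_m$. Both $m$ and $M$ are $\Theta(N)$, so $d=\Omega(\sqrt{N\ln N})$.

For the upper bound, apply the theorem to $N$ variables with $L=N+2$. After symmetrizing, shifting and normalizing, we obtain a univariate polynomial $F$ of degree $O(\sqrt{N\ln N})$ with

$$F(0)=1,\qquad |F(-j)|\le\frac1{N+1}\quad(j=1,\dots,N).$$

Write $F(u)=\prod_\zeta(1-u/\zeta)$, and replace each complex root $\zeta$ by $-|\zeta|$. By the triangle inequality, no $|F(-j)|$ increases. In addition, we now have $F\ge1$ on $[0,\infty)$.

Let $\hat\jmath_k$ count the cooperating neighbors of $k$. Let $j_k^*$ be the least such count for which $s_k>\theta_k$, or $N$ if there is none. Set

$$\hat h_k=(1-\hat n_k)\,F(\hat\jmath_k-j_k^*)^2+\hat n_k\,F(j_k^*-1-\hat\jmath_k)^2.$$

The equilibrium (3) has energy at most $N/(N+1)^2<1$. Every configuration that is not an equilibrium has energy at least $1$. This proves Eq. (20).

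## V. CONCLUSION

Uncoupled risk operators turn the ground states of the PGP into equilibria at order $1$ on symmetric networks. In the worst case they need order $\Theta(\sqrt{N\ln N})$ on directed networks with equal shares, and order $\Theta(N)$ on weighted directed networks. On the latter, the Chebyshev rule (7) has asymptotically optimal regret for $\ln N\ll d\ll N$. Even with weak ties, no fixed order becomes exact in the thermodynamic limit.

These results concern the largest individual regret in the worst game. They do not cover Hamiltonians with auxiliary spins, or risks that depend on all the individual averages $\langle n_\ell\rangle$, which can reveal the equilibrium itself. When $d$ is proportional to $\ln N$, Eqs. (9) and (10) differ by a factor of at most $2+o(1)$. The exact crossover function remains open, as does the constant in the linear order needed for exact equilibria.

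---

[1] J. F. Nash, Proc. Natl. Acad. Sci. USA **36**, 48 (1950).

[2] L. E. Blume, Games Econ. Behav. **5**, 387 (1993).

[3] D. Monderer and L. S. Shapley, Games Econ. Behav. **14**, 124 (1996).

[4] G. Szabó and I. Borsos, Phys. Rep. **624**, 1 (2016).

[5] S. Galam and B. Walliser, *Ising model versus normal form game*, arXiv:0910.5139.

[6] C. Adami and A. Hintze, *Thermodynamics of evolutionary games*, arXiv:1706.03058.

[7] C. Benjamin and S. Sarkar, *Triggers for cooperative behavior in the thermodynamic limit: a case study in Public goods game*, arXiv:1804.06465.

[8] A. D. Correia, L. L. Leestmaker, H. T. C. Stoof, and J. Broere, *Asymmetric games on networks: towards an Ising-model representation*, arXiv:2011.02739.

[9] G. M. Nakamura, G. S. Contesini, and A. S. Martinez, *Cooperation risk and Nash equilibrium: quantitative description for realistic players*, arXiv:1801.06505.

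[10] S. Hart and A. Mas-Colell, Am. Econ. Rev. **93**, 1830 (2003).

[11] C. Daskalakis, *Computing pure Nash equilibria via Markov random fields*, arXiv:cs/0510031.

[12] A. Ramezanpour, J. Realpe-Gomez, and R. Zecchina, *Statistical physics approach to graphical games: local and global interactions*, arXiv:1104.1929.

[13] C. Roch et al., *A quantum annealing algorithm for finding pure Nash equilibria in graphical games*, arXiv:1903.06454.

[14] A. A. Sherstov, *Optimal bounds for sign-representing the intersection of two halfspaces by polynomials*, arXiv:0910.4224.

[15] A. R. Klivans and R. A. Servedio, J. Comput. Syst. Sci. **74**, 35 (2008).

[16] M. Minsky and S. Papert, *Perceptrons* (MIT Press, 1969).

[17] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed. (Wiley, 1990).

[18] H. Ehlich and K. Zeller, Math. Z. **86**, 41 (1964).

[19] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka, in *Proc. 40th IEEE FOCS* (1999), p. 358.

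[20] R. de Wolf, *A note on quantum algorithms and the minimal degree of ε-error polynomials for symmetric functions*, arXiv:0802.1816.
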